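\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\G}{\Gamma}
\newcommand{\K}{\mathcal{K}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill$\square$}

\title{Enough agents of smallest demand guarantee pure Nash equilibria in weighted congestion games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted congestion games with nonlinear costs need not have pure Nash equilibria. Convergence results for the price of anarchy of these equilibria have therefore assumed their existence. We prove that exact pure Nash equilibria exist, for arbitrary continuous non-decreasing cost functions, when every origin-destination (O/D) pair has enough agents whose demand equals the smallest demand in the game. The number needed depends only on the number $m$ of arcs and the ratio $W$ of the largest to the smallest demand. When each O/D pair has a finite set of demand values, this gives an exact criterion: all games with sufficiently many agents of each value have a pure Nash equilibrium if and only if these sets have the same minimum.

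We also bound the number needed from both sides. It is $(m-O(1))(W-1)$ in networks whose demands are integer multiples of the smallest one. It is at most $m(m+W)$ in networks with a single origin and arbitrary demands, and two minimum cost flow computations then find an equilibrium. For arbitrary path sets, one agent whose demand is not such a multiple can make it exponential in $m$.

\medskip\noindent
\textbf{Keywords:} weighted congestion games, existence of pure Nash equilibria, heavy traffic, proximity, price of anarchy
\end{abstract}

\tableofcontents

\section{Introduction}

A congestion game describes agents who send their demands through a network whose arcs become more costly with use. Rosenthal \cite{Ros} showed that it has a pure Nash equilibrium when all demands are equal. This fails for unequal demands, already with two agents \cite{LO,FKS,GMV}. Such \emph{weighted} games have since been studied by restricting the cost functions, restricting the strategy sets, or relaxing the equilibrium notion.

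Transportation networks have a feature that these approaches do not use: the network is fixed and the number of agents is very large. In non-atomic games, the price of anarchy (PoA) tends to $1$ in this regime for a wide class of cost functions \cite{CCMS,WMCX}. Wu, M\"ohring, Ren and Xu \cite{WMRX} proved the same for atomic games with polynomial costs and bounded individual demands. Their results on pure equilibria are conditional, since it was not known when a large weighted game has one. They conclude that agents in heavy traffic may as well use pure strategies, while noting that this may not produce an equilibrium.

This leaves a basic question. Can a large population itself guarantee a pure Nash equilibrium, and if so, which populations do?

\subsection{Our contribution}

The answer depends on the smallest demands. Call an agent \emph{light} if its demand equals the smallest demand $d_{min}$ of the whole game, and \emph{heavy} otherwise. Let $m$ be the number of arcs, and put $W=d_{max}/d_{min}$.

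We show that a pure Nash equilibrium exists whenever every O/D pair with a heavy agent has at least
\[
(m+1)\big(W+(2m+2)^{m+1}\big)
\]
light agents, see Theorem~\ref{thm:main}. The cost functions may be any continuous non-decreasing functions, and the path sets are arbitrary. There may be any number of heavy agents, with arbitrary real demands up to $d_{max}$. The equilibrium is exact, and no genericity assumption is made. Since the bound does not depend on the total demand, a vanishing fraction of light agents suffices in heavy traffic. Rosenthal's theorem is the case without heavy agents.

The assumption that the O/D pairs share their smallest demand cannot be dropped. Suppose that O/D pair $k$ draws its demands from a finite set $D_k$. Then all games with sufficiently many agents of each demand have a pure Nash equilibrium \emph{if and only if} the sets $D_k$ have the same minimum, see Theorem~\ref{thm:criterion}. When the minima differ, existence fails even for quadratic costs and proportionally growing populations. When they agree and the costs are polynomials, the PoA of pure equilibria is eventually well defined, and it converges to $1$ by \cite{WMRX}, see Corollary~\ref{cor:poa}.

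We then ask how many light agents are really needed.
\begin{itemize}
\item If all demands are integer multiples of $d_{min}$, then $m(W-1)$ suffice in networks, while $(m-21)(W-1)$ do not. For arbitrary path sets, $O(Wm\log m)$ suffice. See Theorem~\ref{thm:integer}.
\item In networks with a single origin, $m(m+W)$ suffice for arbitrary real demands, and an equilibrium can then be computed in polynomial time. See Theorem~\ref{thm:origin}.
\item For arbitrary path sets and every non-integer $W>1$, the number needed is exponential in $m$, even if there is only one heavy agent. See Theorem~\ref{thm:exp}.
\end{itemize}

\subsection{Related work}

\subsubsection{Existence of equilibria}

Weighted games have pure Nash equilibria for affine costs \cite{FKS}. Harks and Klimm \cite{HK} showed that affine functions, and exponential functions with a common rate, are the only classes of continuous costs that guarantee existence. For arbitrary non-decreasing costs, existence holds on parallel arcs \cite{FKKMS} and for matroid strategy sets \cite{ARV}. Deciding existence in weighted network games is strongly NP-hard \cite{DS}. The positive results above restrict the costs or the strategies and allow all populations. We restrict only the population.

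\subsubsection{Approximate equilibria and large games}

Polynomial costs of degree $\beta$ with non-negative coefficients admit $\beta$-approximate pure equilibria \cite{CF}, and a factor of $\tilde\Omega(\sqrt\beta)$ can be necessary \cite{CGGPW}. Equilibria of games with many small agents approach non-atomic equilibria \cite{CSSS}.

The closest result to ours is due to Siialov, Suzdaltsev and Zhukov \cite{SSZ}. They fix the resources and let the number of agents of each type grow. For sub-exponential costs and demands in a fixed interval, they obtain $(1+o(1))$-approximate pure equilibria. Their model allows resource-dependent demands and needs no common smallest demand. We obtain exact equilibria with no growth condition on the costs. Theorem~\ref{thm:criterion} shows that exactness requires our additional assumption.

\subsubsection{Techniques}

We use Rosenthal's potential \cite{Ros} for the light agents, together with an observation familiar from load balancing \cite{FKKMS}: the lightest agent on a path is the first who wants to leave it. Our exchange arguments follow the proximity theory of integer programming \cite{CGST,HS}. The use of the Steinitz lemma for proximity is due to Eisenbrand and Weismantel \cite{EW}, and the counting argument for the number of used paths is from \cite{ES}. Theorem~\ref{thm:origin} extends the minimum cost flow algorithm of \cite{FPT} for unweighted symmetric network games. Layers of agents with geometrically decreasing costs, as in Theorem~\ref{thm:exp}, also occur in the circuit gadget of \cite{CGGPW}.

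\subsection{Outline of the paper}

Section~\ref{sec:model} introduces the model. Section~\ref{sec:arbitrary} presents the existence theorem, Section~\ref{sec:heavy} the criterion for growing populations, and Section~\ref{sec:number} the bounds on the number of light agents. Section~\ref{sec:summary} gives a summary. The longer proofs are in the Appendix.

\section{Model and Preliminaries}\label{sec:model}

\subsection{Weighted congestion games}

A \emph{congestion game} $\G$ has the components (G1)--(G3).
\begin{itemize}
\item \textbf{(G1)} A set $A$ of $m$ \emph{arcs} and a finite set $\K$ of \emph{O/D pairs}. Each $k\in\K$ has a non-empty set $\P_k$ of non-empty subsets of $A$, called \emph{paths}. We write $\P$ for the disjoint union of the sets $\P_k$.
\item \textbf{(G2)} A continuous non-decreasing \emph{cost function} $\tau_a:[0,\infty)\to[0,\infty)$ for each arc $a$, with $\tau_a(x)>0$ for $x>0$.
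\item \textbf{(G3)} A finite non-empty set of \emph{agents} for each $k\in\K$, each with a positive unsplittable \emph{demand}. The demands of O/D pair $k$ sum to $d_k$, and $T=\sum_k d_k$. The smallest and largest demands of an agent of $\G$ are $d_{min}$ and $d_{max}$, and $W:=d_{max}/d_{min}$.
\end{itemize}
We call $\G$ a \emph{network game} if $A$ is the arc set of a directed graph, possibly with parallel arcs, and each $\P_k$ consists of all simple paths from an origin $o_k$ to a destination $t_k$.

\begin{definition}
An agent is \emph{light} if its demand is $d_{min}$, and \emph{heavy} otherwise. Let $n_k$ be the number of light agents of O/D pair $k$, and put
\[
\ell(\G):=\min\{n_k:\ \text{O/D pair $k$ has a heavy agent}\},
\]
with $\ell(\G)=\infty$ if there is no heavy agent.
\end{definition}

\subsection{Flows and equilibria}

For a vector $x=(x_p)_{p\in\P}$ we write $x_a=\sum_{p\ni a}x_p$. The vector is a \emph{flow} if $x\ge0$ and $\sum_{p\in\P_k}x_p=d_k$ for all $k$. Path $p$ then has cost $\tau_p(x)=\sum_{a\in p}\tau_a(x_a)$, and it is \emph{used} if $x_p>0$. The incidence vector of $p$ is $\one_p\in\{0,1\}^A$.

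A flow is a \emph{non-atomic Nash equilibrium} (non-atomic NE) if each used path is a cheapest path of its O/D pair. These flows are exactly the minimizers of $\sum_a\int_0^{x_a}\tau_a(t)\,dt$, see \cite{BMW}. So they exist, and any flow with the same arc values as a non-atomic NE is again one.

A \emph{profile} assigns to each agent one path of its O/D pair, and thus induces a flow $f$. It is a \emph{pure Nash equilibrium} (pure NE) if every agent, say of O/D pair $k$ with demand $v$ and path $p$, satisfies
\begin{equation}\label{eq:NE}
\sum_{a\in p\setminus p'}\tau_a(f_a)\le\sum_{a\in p'\setminus p}\tau_a(f_a+v)\qquad\forall p'\in\P_k .
\end{equation}

\subsection{A game without pure equilibria}

Our negative results all contain the following game of matching pennies. Small games of this kind are well known, see \cite{HK}.

\begin{example}\label{ex:pennies}\rm
A \emph{grid} consists of four arcs $a_{ij}$, $i,j\in\{1,2\}$. An agent with demand $u$ chooses a \emph{row} $\{a_{i1},a_{i2}\}$, and an agent with demand $v$ chooses a \emph{column} $\{a_{1j},a_{2j}\}$. The arcs $a_{11},a_{22}$ have cost $\psi$, and the other two have cost $\chi$. Put $\varphi=\psi-\chi$.

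The cost of the row agent when $i=j$, minus its cost when $i\ne j$, is $\varphi(u+v)-\varphi(u)$. For the column agent this difference is $\varphi(u+v)-\varphi(v)$. If the two numbers have opposite signs, then one agent can improve in every profile. For $u\ne v$ this happens with
\[
\psi(x)=2x^2,\qquad \chi(x)=x^2+\tfrac32(u+v)x,
\]
since the two numbers are then $v(u-v)/2$ and $u(v-u)/2$. We call this the \emph{$(u,v)$-grid}.
\end{example}

Some of our constructions use arcs of cost zero. This is harmless. The absence of a pure NE is witnessed by finitely many strict inequalities, and so it persists when a small constant is added to all costs to meet (G2).

\section{Existence results for pure Nash equilibria}

\subsection{Existence for arbitrary cost functions}\label{sec:arbitrary}

Put $R:=(2m+2)^{m+1}$.

\begin{theorem}\label{thm:main}
Consider an arbitrary congestion game $\G$ with
\[
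\ell(\G)\ge (m+1)(W+R).
\]
Then $\G$ has a pure NE. Moreover, for every non-atomic NE $x$ there is a pure NE whose flow $f$ satisfies $|f_a-x_a|<R\cdot d_{min}$ for all $a\in A$.
\end{theorem}

These games need not have a potential function. Example~\ref{ex:dynamics} shows that their equilibria may even be unreachable by improving moves.

\begin{example}\label{ex:dynamics}\rm
O/D pair $1$ has $N$ agents of demand $1$ and one agent of demand $2$. Its paths are the rows of a $(2,1)$-grid and one further arc. That arc costs $1$ up to flow $N$, and more than any row can cost from flow $N+1$ on. O/D pair $2$ has one agent of demand $1$, who chooses a column. Start with the $N$ light agents on the further arc and the heavy agent on a row. Then these light agents never move, and the two agents in the grid chase each other forever. Yet Theorem~\ref{thm:main} gives a pure NE for large $N$.
\end{example}

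The proof must therefore choose the paths of the heavy agents with care. We put them on paths that carry much flow in a non-atomic NE, leaving room on each of these paths. The light agents then play an unweighted game among themselves. The main step is to find an equilibrium of that game which leaves no heavy agent without a light companion.

By rescaling the demands and the arguments of the cost functions, we assume $d_{min}=1$ in all existence proofs. Call a path $p\in\P_k$ \emph{stable} in a flow $f$ if \eqref{eq:NE} holds with $v=1$. The right-hand side of \eqref{eq:NE} is non-decreasing in $v$, which gives Lemma~\ref{lem:stable}.

\begin{lemma}\label{lem:stable}
A profile is a pure NE if all its used paths are stable.
\end{lemma}

Fix paths for the heavy agents, and let $b_p$ be their total demand on path $p$. A \emph{light flow} is an integer vector $y\ge0$ with $\sum_{p\in\P_k}y_p=n_k$ for all $k$. Its Rosenthal potential is
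\begin{equation}\label{eq:potential}
\Phi_b(y):=\sum_{a\in A}\sum_{j=1}^{y_a}\tau_a(b_a+j).
\end{equation}
Moving one light agent from $p$ to $p'$ changes $\Phi_b$ by the right-hand side minus the left-hand side of \eqref{eq:NE}, with $f=b+y$ and $v=1$. Hence
\begin{equation}\label{eq:minstable}
\text{if $y$ minimizes $\Phi_b$ and $y_p\ge1$, then $p$ is stable in $b+y$.}
\end{equation}

Lemma~\ref{lem:pack} places the heavy agents.

\begin{lemma}\label{lem:pack}
Let $x$ be a flow that uses at most $s$ paths of each O/D pair. Let $r\ge0$, and assume $\ell(\G)\ge s(W+r)$. Then the heavy agents can be assigned to paths so that $b_p\le x_p-r$ whenever $b_p>0$.
\end{lemma}

\noindent\textbf{Proof:} Assign them one at a time, keeping this property. Suppose that a heavy agent of O/D pair $k$ fits nowhere. Then $b_p>x_p-r-W$ for all paths $p\in\P_k$ used by $x$. So the demand already assigned in this O/D pair exceeds $d_k-s(W+r)\ge d_k-n_k$. But $d_k-n_k$ is the total demand of its heavy agents, a contradiction. \done

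\medskip
The light agents would ideally fill the remainder $x-b$, but this vector need not be integral. Lemma~\ref{lem:prox} shows that a minimizer of $\Phi_b$ comes close, with an error that depends only on $m$. Its proof is in Appendix~\ref{app:prox}.

\begin{lemma}\label{lem:prox}
Let $x$ be a non-atomic NE. Assume that $y^*:=x-b$ is non-negative and has at most $2m$ non-integer components $y^*_p$. Then some light flow $y$ minimizes $\Phi_b$ and satisfies
\[
\sum_{p\in\P}\max\{y^*_p-y_p,0\}<R .
\]
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
The flows with the same arc values as $x$ form a polytope, given by $|\K|+m$ equations and non-negativity. Replace $x$ by a vertex of this polytope. Then $x$ is still a non-atomic NE, and it uses at most $|\K|+m$ paths. Each O/D pair uses at least one path, and hence at most $m+1$. The O/D pairs that use more than one path use at most $2m$ paths together.

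Apply Lemma~\ref{lem:pack} with $s=m+1$ and $r=R$. Then $y^*=x-b\ge0$, and $y^*_p\ge R$ whenever $b_p>0$. If O/D pair $k$ uses only one path, then $y^*$ equals $n_k$ on that path and $0$ on its other paths. So $y^*$ has at most $2m$ non-integer components. Let $y$ be the light flow from Lemma~\ref{lem:prox}.

If $b_p>0$, then $y_p>y_p^*-R\ge0$. Thus every path used by $f=b+y$ carries a light agent, and is stable by \eqref{eq:minstable}. By Lemma~\ref{lem:stable}, the profile is a pure NE.

Finally, the components of $x-f=y^*-y$ sum to zero. Its positive and negative parts therefore both have total less than $R$, and so $|f_a-x_a|<R$ for all $a$. \done

\subsection{An exact criterion for growing populations}\label{sec:heavy}

We now fix the possible demands of each O/D pair and let the number of agents grow.

\begin{theorem}\label{thm:criterion}
Let $D_k$, $k\in\K$, be finite non-empty sets of positive numbers. Consider games in which the agents of each O/D pair $k$ have demands in $D_k$. The following statements are equivalent.
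\begin{itemize}
\item[a)] All sets $D_k$ have the same minimum.
\item[b)] For every $m$ there is an $N$ such that every such game with $m$ arcs has a pure NE, provided that each O/D pair $k$ has at least $N$ agents of each demand in $D_k$.
\item[c)] For all path sets and all polynomial costs of degree exactly two with non-negative coefficients, the game with exactly $n$ agents of each demand in $D_k$ in each O/D pair $k$ has a pure NE for infinitely many $n$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:main} shows that a) implies b), and b) clearly implies c). The remaining implication is proved in Appendix~\ref{app:criterion}.

Statement a) always holds for a single O/D pair. So every symmetric weighted congestion game has a pure NE once its agents are replicated often enough. The number of copies needed does not depend on the costs, and so the costs may also be rescaled as the population grows.

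We now return to the PoA. Let $\rho_{at}(\G)$ be the largest total cost $\sum_a f_a\tau_a(f_a)$ of a pure NE, divided by the least total cost of a profile.

\begin{corollary}\label{cor:poa}
Fix the path sets, and fix polynomial cost functions with non-negative coefficients and arbitrary degrees. Let $(\G_n)_n$ be games with these data whose demands lie in a fixed compact subset of $(0,\infty)$. Assume that the number of light agents of every O/D pair tends to infinity, at any rate. Then $\G_n$ has a pure NE for all large $n$, and $\rho_{at}(\G_n)\to1$.
\end{corollary}

\noindent\textbf{Proof:} Existence follows from Theorem~\ref{thm:main}. For fixed path sets, fixed polynomial costs and bounded $d_{max}$, the PoA of mixed Nash equilibria tends to $1$ as $T\to\infty$, by \cite[Theorem~3.3b]{WMRX}. That PoA is an upper bound for $\rho_{at}$. \done

\medskip
Example~\ref{ex:near} shows that nearly equal demands cannot replace equal ones.

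\begin{example}\label{ex:near}\rm
Let $\varphi(x)=x$ on $[0,\frac32]$ and $\varphi(x)=x/2$ on $[2,\infty)$, and interpolate linearly in between. Take the grid with $\chi(x)=x$ and $\psi=\varphi+\chi$, which are both non-decreasing. Each of two O/D pairs may use a private outside arc of constant cost $70$. Alternatively, it may use a private entrance arc of cost $40x$, together with a row (O/D pair $1$) or a column (O/D pair $2$).

Let all demands lie in $[1,\frac32]$, and assume that no demand occurs in both O/D pairs. In a pure NE, at most one agent of each O/D pair enters, since two would pay at least $80$. Exactly one does, since it pays at most $60+\psi(3)+\chi(3)<70$. The two demands $u\ne v$ in the grid satisfy $\varphi(u+v)=\frac12(\varphi(u)+\varphi(v))$. By Example~\ref{ex:pennies} there is no pure NE, however many agents there are and however close their demands are.
\end{example}

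\subsection{The number of light agents needed}\label{sec:number}

\subsubsection{Integer demand ratios}

The bound of Theorem~\ref{thm:main} is exponential in $m$. For networks and integer demand ratios, Theorem~\ref{thm:integer} determines the true threshold up to an additive term $O(W)$. Its proof is in Appendix~\ref{app:integer}.

\begin{theorem}\label{thm:integer}
Consider games in which all demands are integer multiples of $d_{min}$.
\begin{itemize}
\item[a)] A network game with $\ell(\G)\ge m(W-1)$ has a pure NE.
\item[b)] An arbitrary congestion game with $\ell(\G)\ge 2(m+1)(W-1)\log_2(2m+2)$ has a pure NE.
\item[c)] For all integers $W\ge2$ and $m\ge22$, there is a network game with $m$ arcs, demands in $\{1,W\}$ and $\ell(\G)=(m-21)(W-1)$ that has no pure NE.
\end{itemize}
\end{theorem}

\subsubsection{Networks with a single origin}

With a single origin, a polynomial bound holds for all real demands, and the construction is efficient. See Appendix~\ref{app:origin} for the proof.

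\begin{theorem}\label{thm:origin}
Consider a network game with $n$ agents in which all O/D pairs have the same origin. If $\ell(\G)\ge m(m+W)$, then $\G$ has a pure NE. It can be found by solving two linear minimum cost flow problems with $O(mn^2)$ arcs. The total number of arithmetic operations and cost evaluations is polynomial in $m$ and $n$.
\end{theorem}

\subsubsection{An exponential lower bound}

In view of these two results, one might expect a polynomial bound in general. This is false, even when all agents but one have the same demand.

\begin{theorem}\label{thm:exp}
Let $W>1$ be a non-integer, and let $J$ be an integer with $2^J>\lceil W\rceil$. There is a congestion game $\G$ with $m=4J+17$ arcs and no pure NE, in which one agent has demand $W$, all others have demand $1$, and
\[
\ell(\G)=2^{(m-17)/4}-\lceil W\rceil .
\]
\end{theorem}

The construction is given in Appendix~\ref{app:exp}. Two light agents detect where the heavy agent is from the fractional part of a flow value. A chain of $J$ doubling stages amplifies this signal. The last stage drives all light agents of the heavy agent's O/D pair away from it, which leaves it to play the game of Example~\ref{ex:pennies}.

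So let $D$ be a fixed finite set of at least two demands, and consider all congestion games with demands in $D$ and $d_{min}=\min D$. The number of light agents needed lies between $\Omega(m)$ and $O(m\log m)$ if every element of $D$ is an integer multiple of $\min D$. Otherwise it lies between $2^{\Omega(m)}$ and $2^{O(m\log m)}$.

\begin{remark}\rm
Some O/D pairs in Theorem~\ref{thm:exp} have only a few agents, all of them light. This is not the cause of the exponential bound. Let $M$ exceed every attainable path cost, and consider such an O/D pair with $n_k$ agents. Add to all its paths a private arc that costs $0$ up to flow $n_k$ and $2M$ from flow $n_k+1$ on. Also add an outside arc of constant cost $M$, and any number of further light agents. In a pure NE exactly $n_k$ agents would use the old paths, so there is still no pure NE. The number of arcs remains $O(J)$.
\end{remark}

\section{Summary}\label{sec:summary}

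A weighted congestion game has a pure Nash equilibrium when every O/D pair has enough agents of the smallest demand in the game. How many are enough does not depend on the costs, the number of O/D pairs or the total demand. For finite demand sets, a common minimum is also necessary for existence in all large games. For such populations, the convergence of the PoA shown in \cite{WMRX} needs no separate existence assumption.

Several questions remain. There is a logarithmic gap in the exponent between Theorems~\ref{thm:main} and~\ref{thm:exp}, and a logarithmic gap between parts b) and c) of Theorem~\ref{thm:integer}. Our exponential lower bound uses arbitrary path sets. We do not know whether polynomially many light agents suffice in network games with several origins and real demands.

\appendix
\section{Detailed Proofs}

\subsection{Proof of Lemma~\ref{lem:prox}}\label{app:prox}

We use the Steinitz lemma with the constant of \cite{GS}.

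\begin{lemma}\label{lem:steinitz}
Let finitely many vectors in $\mathbb R^m$ have maximum norm at most $1$ and sum zero. Then they can be ordered so that all partial sums have maximum norm at most $m$.
\end{lemma}

Among the light flows that minimize $\Phi_b$, choose $y$ so that $\sum_p|y^*_p-y_p|$ is least. Put $\delta=y^*-y$. Then $\sum_{p\in\P_k}\delta_p=0$ for all $k$.

Call an integer vector $g=(g_p)_{p\in\P}\neq0$ an \emph{exchange} if
\begin{itemize}
\item $\sum_{p\in\P_k}g_p=0$ for all $k$,
\item $g_p$ lies between $0$ and $\delta_p$ for all paths $p$, and
\item $g_a$ lies between $0$ and $\delta_a$ for all arcs $a$.
\end{itemize}

\noindent\textbf{Step I: There is no exchange.}
Suppose that $g$ is an exchange. Then $y+g$ lies componentwise between $y$ and $y^*$. So it is a light flow, and it is strictly closer to $y^*$ than $y$ is.

If $g_a>0$, the terms added to \eqref{eq:potential} have arguments at most $b_a+y^*_a=x_a$. If $g_a<0$, the terms removed have arguments at least $x_a$. Let $\lambda_k=\min_{p\in\P_k}\tau_p(x)$. By monotonicity,
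\[
\Phi_b(y+g)-\Phi_b(y)\le\sum_{a\in A}g_a\tau_a(x_a)
=\sum_{k\in\K}\sum_{p\in\P_k}g_p\big(\tau_p(x)-\lambda_k\big).
\]
If $g_p>0$, then $x_p\ge y^*_p>0$, and so $\tau_p(x)=\lambda_k$. Hence every summand on the right is at most zero. Thus $y+g$ also minimizes $\Phi_b$, contrary to the choice of $y$.

\medskip\noindent\textbf{Step II: Splitting $\delta$ into unit moves.}
Start with $\delta'=\delta$. As long as some $\P_k$ contains paths $p,p'$ with $\delta'_p\le-1$ and $\delta'_{p'}\ge1$, record a \emph{move} from $p$ to $p'$, increase $\delta'_p$ by $1$, and decrease $\delta'_{p'}$ by $1$. Let $M$ be the number of moves. Let $z^1,\dots,z^M\in\{-1,0,1\}^A$ be their arc vectors $\one_{p'}-\one_p$.

Consider $\delta'$ at the end, restricted to one set $\P_k$. Its positive and negative parts have the same total. In at least one of these parts, all non-zero components have absolute value less than $1$, and are therefore not integers. The non-integer components of $\delta'$ are at the same paths as those of $y^*$. Summing over $k$, we obtain
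\begin{equation}\label{eq:rest}
\sum_{p\in\P}\max\{\delta'_p,0\}\le2m,\qquad\text{and hence}\qquad|\delta'_a|\le2m\quad\forall a\in A .
\end{equation}

\medskip\noindent\textbf{Step III: There are fewer than $(2m+1)^{m+1}$ moves.}
Let $\iota_a$ be $\delta_a$ rounded towards zero, and put $h=\iota-\sum_{i=1}^Mz^i\in\mathbb Z^A$. Then $h_a=(\iota_a-\delta_a)+\delta'_a$. By \eqref{eq:rest} and integrality, $|h_a|\le2m$. So we can write $h=h^1+\dots+h^{2m}$ with $h^j\in\{-1,0,1\}^A$.

Let $e_a$ be the unit vector of arc $a$. Form the list consisting of $z^1,\dots,z^M$, of $|\iota_a|$ copies of $-\operatorname{sign}(\iota_a)e_a$ for each $a$, and of $h^1,\dots,h^{2m}$. Its sum is zero. Order it as in Lemma~\ref{lem:steinitz}. The partial sums are integral, and so they take at most $(2m+1)^m$ values.

Suppose that $M\ge(2m+1)^{m+1}$. Counting the empty sum, some value then occurs at least $2m+2$ times. This gives $2m+1$ disjoint non-empty blocks of the list with sum zero. One of them contains no $h^j$. That block contains some $z^i$, because all copies of a unit vector have the same sign.

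Let $g$ be the change of path values caused by the moves in this block. Moves only leave paths with $\delta_p<0$ and only enter paths with $\delta_p>0$. Each path is involved at most $|\delta_p|$ times. So $g\neq0$, and $g_p$ lies between $0$ and $\delta_p$. Since the block has sum zero, $g_a$ equals $\operatorname{sign}(\iota_a)$ times the number of copies of the unit vector of $a$ in the block. So $g_a$ lies between $0$ and $\delta_a$. Thus $g$ is an exchange, contrary to Step~I.

\medskip
Steps II and III give
\[
\sum_{p\in\P}\max\{\delta_p,0\}\le M+2m<(2m+1)^{m+1}+2m\le R .
\]
\done

\subsection{Proof of Theorem~\ref{thm:criterion}}\label{app:criterion}

It remains to show that c) fails when a) fails. Put $u_k=\min D_k$, and assume $u_1\neq u_2$. Every O/D pair other than $1$ and $2$ gets a single path, consisting of a private arc of cost $x^2$.

For $k\in\{1,2\}$, let $k'$ be the other index, and let $S_k$ be the sum of the elements of $D_k$. Choose $\gamma>0$ so small that, for both $k$, the number $u_k+\gamma$ is less than $2u_k$ and less than every element of $D_k\setminus\{u_k\}$. Take a $(u_1,u_2)$-grid and four further arcs $c_1,c_2,e_1,e_2$ with
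\[
\tau_{c_k}(x)=\Big(\frac{x}{S_k}+\frac{u_k+\gamma}{S_{k'}}\Big)^2,\qquad
\tau_{e_k}(x)=\Big(\frac{x}{S_{k'}}\Big)^2 .
\]
O/D pair $k$ has the \emph{outer} path $\{c_k,e_{k'}\}$ and two \emph{inner} paths. The inner paths consist of $e_1$, $e_2$ and a row (for $k=1$) or a column (for $k=2$). All costs are quadratic with non-negative coefficients. Arc $e_{k'}$ lies on all paths of O/D pair $k$, so we ignore it when we compare these paths.

Suppose that the game with $n$ agents of each demand has a pure NE. Let $y_k$ be the demand of O/D pair $k$ on its inner paths. Then $c_k$ has flow $nS_k-y_k$, and $e_k$ has flow $nS_{k'}+y_k$. An agent on an inner path pays at least $(n+y_k/S_{k'})^2$. On the outer path it would pay at most $(n+(u_k+\gamma)/S_{k'})^2$. Hence $y_k\le u_k+\gamma$. By the choice of $\gamma$, the inner paths of O/D pair $k$ carry either nobody or a single agent of demand $u_k$.

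Suppose that $y_k=0$. An agent of demand $u_k$ who moves to an inner path then gains at least
\[
\Big(n+\frac{u_k+\gamma}{S_{k'}}\Big)^2-\Big(n+\frac{u_k}{S_{k'}}\Big)^2-\psi(u_1+u_2)-\chi(u_1+u_2),
\]
which is positive for all large $n$. For these $n$, the grid therefore contains exactly one agent of demand $u_1$ and one of demand $u_2$. One of them can improve by Example~\ref{ex:pennies}, a contradiction. So a pure NE exists for only finitely many $n$. \done

\subsection{Proof of Theorem~\ref{thm:integer}}\label{app:integer}

\textbf{Proof of a) and b):}
All $d_k$ are integers. Among the integer flows that minimize $\Phi_0(y)=\sum_a\sum_{j=1}^{y_a}\tau_a(j)$, choose $y$ with the fewest used paths. As in \eqref{eq:minstable}, all used paths are stable in $y$. Fix $k$, and let $s$ be the number of used paths in $\P_k$.

In a network game, the arc flow of O/D pair $k$ contains no directed cycle. Otherwise we could delete cycles and decompose the rest into paths, which lowers $\Phi_0$ by (G2). An acyclic integer flow from $o_k$ to $t_k$ decomposes into at most $m$ paths with integer values. So $s\le m$.

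For arbitrary path sets, assign to each subset $Q$ of the $s$ used paths the vector $(|Q|,\sum_{p\in Q}\one_p)$. There are at most $(s+1)^{m+1}$ such vectors. If $2^s>(s+1)^{m+1}$, then two distinct subsets have the same vector. After deleting their common paths, they are disjoint non-empty sets $Q$ and $Q'$. Subtract $\min_{p\in Q}y_p$ from every path in $Q$, and add it to every path in $Q'$. This preserves $d_k$ and all arc values, and uses fewer paths, a contradiction. Hence $s/\log_2(s+1)\le m+1$. The left-hand side is increasing in $s$. It is at least $m+1$ at $s_0=2(m+1)\log_2(2m+2)$, because $s_0+1\le(2m+2)^2$. So $s\le s_0$.

In both cases, $n_k\ge s(W-1)$ if O/D pair $k$ has a heavy agent. Place its heavy agents one at a time on the used paths, never exceeding the values $y_p$. The remaining room on each path is an integer. If an agent fits nowhere, the total remaining room is at most $s(W-1)\le n_k$. But this room equals the demand not yet placed, which exceeds $n_k$. So all heavy agents fit, and the light agents fill the remaining room exactly. The resulting profile has flow $y$, and is a pure NE by Lemma~\ref{lem:stable}.

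\medskip\noindent\textbf{Proof of c):}
Take an undirected cycle with vertices $1,2,3,4$. Each of its two paths from $1$ to $3$ shares exactly one edge with each of its two paths from $2$ to $4$. So these paths are the rows and columns of a grid, to which we give the costs of the $(W,1)$-grid.

Replace each edge $\{i,j\}$ by an arc $(\alpha,\omega)$ between two new vertices, which carries the cost of the edge, and four free arcs $(i,\alpha),(j,\alpha),(\omega,i),(\omega,j)$. Simple directed paths between the old vertices then correspond to simple paths in the cycle. Add a vertex $o$, a free arc $(o,1)$, and $m-21$ parallel arcs $(o,3)$. Each parallel arc costs $0$ up to flow $W-1$, and more than any row can cost from flow $W$ on. The network has $m$ arcs.

The O/D pair $(o,3)$ has $(m-21)(W-1)$ light agents and one agent of demand $W$. The O/D pair $(2,4)$ has one light agent.

In a pure NE, the heavy agent uses a row. If a light agent also used a row, some parallel arc would have flow at most $W-2$, and that agent could move there at no cost. So the grid contains exactly two agents, with demands $W$ and $1$. This contradicts Example~\ref{ex:pennies}. \done

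\subsection{Proof of Theorem~\ref{thm:origin}}\label{app:origin}

Here we work with non-negative arc flows from the common origin to the destinations. The potential $\Phi_b$ is defined on integer arc flows by \eqref{eq:potential}. The algorithm has four steps.
\begin{enumerate}
\item Compute a real arc flow $x$ for the demands $d_k$ that minimizes $\sum_a\int_0^{x_a}\tau_a(\lceil t\rceil)\,dt$. It is acyclic by (G2). Split it into one flow per O/D pair, and each of these into at most $m$ paths.
\item Place the heavy agents by Lemma~\ref{lem:pack} with $s=r=m$.
\item Compute an integer arc flow $y$ for the demands $n_k$ that minimizes $\Phi_b$, subject to $y_a\ge1$ for all arcs with $b_a>0$.
\item Decompose $y$ into paths for the light agents.
\end{enumerate}

\noindent\textbf{The lower bounds in step 3 do not change the minimum.}
The vector $y^*=x-b$ is an arc flow for the demands $n_k$, and $y^*_a\ge m$ whenever $b_a>0$. Drop the lower bounds, and choose an integer minimizer $\bar y$ of $\Phi_b$ for which $\sum_a|y^*_a-\bar y_a|$ is least.

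The difference $y^*-\bar y$ is a circulation. So it is a positive combination of at most $m$ signed cycles $g\in\{-1,0,1\}^A$ whose signs agree with its own. Suppose that some cycle $g$ has coefficient at least $1$. Then
\[
b_a+\bar y_a+1\le x_a\quad\text{if }g_a=1,\qquad\qquad
b_a+\bar y_a\ge x_a+1\quad\text{if }g_a=-1 .
\]
By monotonicity,
\[
\Phi_b(\bar y+g)-\Phi_b(\bar y)\le\sum_{a:\,g_a=1}\tau_a(\lceil x_a\rceil)-\sum_{a:\,g_a=-1}\tau_a(\lfloor x_a\rfloor+1).
\]
For small $\varepsilon>0$, the arc flow $x-\varepsilon g$ is feasible in step~1. Passing to it lowers that objective by $\varepsilon$ times the right-hand side. So the right-hand side is at most zero. Thus $\bar y+g$ is a minimizer closer to $y^*$, a contradiction.

All coefficients are therefore less than $1$, and $|y^*_a-\bar y_a|<m$ for all $a$. In particular, $\bar y_a\ge1$ whenever $b_a>0$. So step~3 is feasible, and its solution $y$ minimizes $\Phi_b$ also without the lower bounds.

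\medskip\noindent\textbf{The profile is a pure NE.}
Being such a minimizer, $y$ is acyclic by (G2), and so step~4 is possible. Let $p\in\P_k$ be the path of any agent, light or heavy. Then $y_a\ge1$ for all $a\in p$. For each $p'\in\P_k$, the vector $y-\one_p+\one_{p'}$ is thus an integer arc flow for the demands $n_k$. Its potential is at least $\Phi_b(y)$, which says that $p$ is stable in $b+y$. Now apply Lemma~\ref{lem:stable}.

\medskip\noindent\textbf{Running time.}
If there is a heavy agent, then $W\le\ell(\G)\le n$. So $T\le n^2$ in all cases. Acyclic flows have arc values at most $T$, so we may replace each arc $a$ by $\lceil T\rceil$ parallel copies of capacity $1$. The $j$-th copy has cost $\tau_a(j)$ in step~1 and cost $\tau_a(b_a+j)$ in step~3. The lower bounds are imposed on the first copies. Both steps are then linear minimum cost flow problems, which can be solved in strongly polynomial time \cite{Tar}. The second has integer demands and bounds, and hence an integer optimum. The other steps are clearly polynomial. \done

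\subsection{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

Put $\theta=W-\lfloor W\rfloor\in(0,1)$, $Z=2^J$, $L=Z+1$ and $\varepsilon=8^{-J-1}/3$. A \emph{step of height $h$ between $\alpha$ and $\beta$} is the cost function that is $0$ up to $\alpha$, equals $h$ from $\beta$ on, and is linear in between. We write $[\cdot]$ for the indicator of a statement.

\medskip\noindent\textbf{Step I: The game.}
The O/D pairs are as follows.
\begin{itemize}
\item The \emph{main pair} has the heavy agent and $Z-\lceil W\rceil$ light agents. Its total demand is at most $Z$. It has four paths, given by a \emph{side} $\sigma\in\{0,1\}$ and a row of grid $\sigma$.
\item The \emph{balancers} are $Z+3$ light agents. They have one path on each side.
\item \emph{Switches} $1$ and $2$ are single light agents. Each has two paths, numbered $0$ and $1$.
\item \emph{Stage} $j$, for $j=1,\dots,J$, consists of two O/D pairs with $2^{j-1}$ light agents each. Each has two paths, numbered $0$ and $1$. Switch $1$ counts as stage $0$, so that stage $j$ has $2^j$ agents for all $j\ge0$.
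\item \emph{Opponent} $\sigma$, for $\sigma\in\{0,1\}$, is a single light agent who chooses a column of grid $\sigma$.
\end{itemize}
The arcs are as follows. An arc \emph{on side $\sigma$} lies on all paths of the main pair and the balancers on that side.
\begin{itemize}
\item Arc $e_0$ lies on side $1$. It costs $0$ up to flow $L+\theta$, costs $20$ on $[L+1,L+1+\theta]$, costs $40$ from $L+2$ on, and is linear in between.
\item Arc $e_1$ lies on side $1$ and on path $1$ of switch $1$. Its cost is a step of height $4-\varepsilon$ between $L+1+\theta$ and $L+2$.
\item Arc $e_2$ lies on side $1$ and on path $0$ of both switches. Its cost is a step of height $4+\varepsilon$ between $L+2$ and $L+2+\theta$.
\item Arc $e_3$ lies on side $0$ and has constant cost $24$.
\item For each $\sigma$, one arc lies on path $\sigma$ of switch $1$ and on path $1-\sigma$ of switch $2$. Its cost is a step of height $3$ between $1$ and $2$. A further arc of constant cost $2$ lies on path $1$ of switch $2$.
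\item For each O/D pair of a stage $j\ge1$ and each $\sigma$, one \emph{stage arc} lies on path $\sigma$ of this O/D pair and on path $1-\sigma$ of every O/D pair of stage $j-1$. Its cost is a step of height $8^{-j}$ between $2^{j-1}$ and $2^{j-1}+1$.
\item For each $\sigma$, one \emph{final arc} lies on both paths of the main pair on side $\sigma$, and on path $\sigma$ of both O/D pairs of stage $J$. Its cost is a step of height $3\varepsilon$ between $Z$ and $Z+1$.
\item Grids $0$ and $1$ are $(W,1)$-grids. Their costs are multiplied by a positive constant so small that a row never costs more than $\varepsilon$.
\end{itemize}
There are $4+3+4J+2+8=4J+17$ arcs, and $\ell(\G)=Z-\lceil W\rceil$.

Suppose that the game has a pure NE. Let $r$ be the side of the heavy agent, and let $s_1,s_2\in\{0,1\}$ be the paths of the switches. Write the flow on $e_0$ as $L+t$. Then $t\in\mathbb Z+r\theta$.

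\medskip\noindent\textbf{Step II: The balancers.}
If $t\ge0$, some balancer is on side $1$. If $t<2$, some balancer is on side $0$.

For $t\ge2$, a balancer on side $1$ pays at least $40$ and would leave. For $t<0$ we have $t+1\le\theta$, so a balancer on side $0$ would pay at most $8$ after moving to side $1$. Hence $t=q+r\theta$ with $q\in\{0,1\}$.

The flows on $e_1$ and $e_2$ are $L+q+r\theta+s_1$ and $L+q+r\theta+2-s_1-s_2$. Their costs are therefore
\begin{equation}\label{eq:twoarcs}
(4-\varepsilon)\,q\,s_1\qquad\text{and}\qquad(4+\varepsilon)\,[q+r>s_1+s_2].
\end{equation}
Put
\[
\Delta=(4-\varepsilon)s_1+(4+\varepsilon)[1+r>s_1+s_2]-4 .
\]
If $q=1$, a balancer on side $1$ pays $24+\Delta$. If $q=0$, a balancer on side $0$ would pay $24+\Delta$ after moving. So $\Delta>0$ forces $q=0$, and $\Delta<0$ forces $q=1$.

\medskip\noindent\textbf{Step III: The switches follow the heavy agent.}
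Ignore the stage arcs for a moment. By \eqref{eq:twoarcs}, the switches face the following costs.
\[
\begin{array}{l|l|l}
&\text{path }0&\text{path }1\\\hline
\text{switch }1&(4+\varepsilon)[q+r>s_2]+3s_2&(4-\varepsilon)q+3(1-s_2)\\
\text{switch }2&(4+\varepsilon)[q+r>s_1]+3s_1&2+3(1-s_1)
\end{array}
\]
We go through all values of $(r,s_1,s_2)$.
\[
\begin{array}{ccc|r|c|l}
r&s_1&s_2&\Delta&q&\text{improving move}\\\hline
0&0&0&\varepsilon&0&\\
0&1&0&-\varepsilon&1&\text{switch 1, from cost }7-\varepsilon\text{ to }4+\varepsilon\\
0&0&1&-4&1&\text{switch 2, from cost }5\text{ to }4+\varepsilon\\
0&1&1&-\varepsilon&1&\text{switch 1, from cost }4-\varepsilon\text{ to }3\\\hline
1&0&0&\varepsilon&0&\text{switch 1, from cost }4+\varepsilon\text{ to }3\\
1&1&0&4&0&\text{switch 2, from cost }3\text{ to }2\\
1&0&1&\varepsilon&0&\text{switch 1, from cost }3\text{ to }0\\
1&1&1&-\varepsilon&1&
\end{array}
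\]
Each listed move gains at least $1-\varepsilon$. The stage arcs on a path of switch $1$ cost at most $1/4$ in total, so these moves remain improving. Only the first and the last line are left. In both, $s_1=r$. Moreover, in both, a light agent who moves from side $r$ to side $1-r$ pays exactly $\varepsilon$ more on the arcs $e_0,\dots,e_3$.

\medskip\noindent\textbf{Step IV: All stages use path $r$.}
This holds for stage $0$ by Step~III. Assume that all $2^{j-1}$ agents of stage $j-1$ use path $r$, and that some agent of stage $j$ uses path $1-r$. This agent shares a stage arc with all of them, and pays $8^{-j}$ there.

After moving to path $r$, it would share the corresponding stage arc only with agents of its own O/D pair. That arc would have flow at most $2^{j-1}$, and would be free. The other arcs of path $r$ belong to stage $j+1$, or are final if $j=J$. They cost at most $2\cdot8^{-j-1}<8^{-j}$ in total. So the move is improving, a contradiction.

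\medskip\noindent\textbf{Step V: The heavy agent is left alone.}
By Step~IV, all $Z$ agents of stage $J$ use the final arc of side $r$. Suppose that a light agent of the main pair is on side $r$. It pays $3\varepsilon$ on that arc. The final arc of side $1-r$ would have flow at most $Z$ after it moves there, and would be free. By moving, it pays $\varepsilon$ more on $e_0,\dots,e_3$ and at most $\varepsilon$ more for its row. So it gains at least $\varepsilon$, a contradiction.

Hence grid $r$ contains only the heavy agent and opponent $r$. By Example~\ref{ex:pennies}, one of them can improve by changing its row or column. So the game has no pure NE. \done

\end{document}
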